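# A Short Proof That Convex Hulls Are Prediction Complete for P

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long and Warmuth proved that convex polytopes given by lists of vertices are as hard to predict as any concept class with a polynomial time membership test. We give a short proof. Each row of the truth table of each gate of a circuit becomes a point, with $-1$ for the values that the row reads and $+1$ for the values that it writes. The rows of an accepting computation telescope to a multiple of the point to be classified. For a rejected input, the first gate to write a wrong value rules out every convex combination. No intermediate problem, error estimate, or duality is needed, and all vertices have entries in $\{-1,0,1\}$. The same construction shows that convex hull membership is log space complete for P.

## 1. Introduction

Suppose that a learner sees random points of Euclidean space, each labeled according to whether it lies in an unknown convex polytope, and must then classify a fresh point from the same distribution. The dimension is variable, and the learner's time may grow polynomially with the length of the list of the polytope's vertices. Call this prediction problem $B_{\mathrm{CHULL}}$.

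The main theorem of Long and Warmuth [LW94, Theorem 5] states that $B_{\mathrm{CHULL}}$ is prediction complete, in the sense of Pitt and Warmuth [PW90], for the class $\mathscr B_{\mathrm P}$ of prediction problems whose concepts can be evaluated in polynomial time. An efficient predictor for polytopes would therefore yield one for every problem in $\mathscr B_{\mathrm P}$, which is impossible under standard cryptographic assumptions [PW90]. We give a simpler proof of this theorem.

The only published proof that we know of is the original one. It simulates a monotone circuit by strict linear inequalities with exponentially small tolerances, and bounds the accumulated error by an induction with four cases. This shows that an auxiliary problem about hyperplanes and open polyhedra is hard. A separation lemma and a duality lemma then carry the result over to convex hulls.

One could shorten that route by starting from the exact gate inequalities used to prove linear programming complete for P ([Val82]; see [ABTW19, Section 3]). One would still have to give a system of inequalities for each type of gate and prove that it simulates the circuit. One would then have to convert it into equations with slack variables, and bound the sum of all the variables in order to pass to a convex hull.

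We skip the inequalities and write down the points directly. One formula covers all gates. Its verification, in Theorem 1, consists of a telescoping sum and an inspection of signs.

The ingredients have a history. Using two coordinates for each boolean value is the double rail idea of [Gol77], which also appears in [LW94]. Giving a nonnegative weight to each local configuration, and making neighboring configurations agree, is the idea behind the local marginal polytope. Průša and Werner [PrW13] showed that optimizing over such polytopes is as hard as general linear programming. Our convex combinations can also be read as flows in an acyclic hypergraph. Such flows were used for Horn clause inference by Jeroslow and Wang [JW89] and for dynamic programming by Martin, Rardin, and Campbell [MRC90]. Our contribution is the observation that the signed incidence vectors of the truth table rows, together with the origin, are already the point set that the theorem calls for.

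Section 2 fixes the definitions, Section 3 contains the proof, and Section 4 concludes.

## 2. Preliminary Definitions

We use the model of [PW90]. Fix finite alphabets $\Sigma$ and $\Gamma$. A *prediction problem* $(R,c)$ consists of a set $R\subseteq\Gamma^*$ of representations and a concept $c(r)\subseteq\Sigma^*$ for each $r\in R$. It belongs to $\mathscr B_{\mathrm P}$ if, given $w\in\Sigma^*$ and $r\in R$, one can decide in polynomial time whether $w\in c(r)$.

In $B_{\mathrm{CHULL}}$, a representation lists a dimension $d$ and a finite set $V\subseteq\mathbf Q^d$. Its concept consists of the rational points of the convex hull $\operatorname{conv}V$. Numerators and denominators are written in binary.

A *prediction preserving reduction* from $(R,c)$ to $(R',c')$ is a pair of maps $f$ and $g$ such that, for all positive integers $s,n$, all $r\in R$ with $|r|\le s$, and all $w\in\Sigma^*$ with $|w|\le n$:

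1. $g(r,s,n)\in R'$, and $w\in c(r)$ if and only if $f(w,s,n)\in c'(g(r,s,n))$;
2. $f(w,s,n)$ is computable in time polynomial in $s$ and $n$;
3. the length of $g(r,s,n)$ is bounded by a polynomial in $s$ and $n$.

Thus $f$ does not see the concept, and $g$ does not see the instance. A problem in $\mathscr B_{\mathrm P}$ is *prediction complete for* $\mathscr B_{\mathrm P}$ if every problem in $\mathscr B_{\mathrm P}$ reduces to it. This is the notion of completeness used in [LW94]. (That paper suppresses the arguments $s$ and $n$, but its instance transformation also depends on the size of the circuit; see its equation (7).)

A *circuit* is a directed acyclic graph whose nodes are called *gates* and whose edges are called *wires*. It also has $k\ge1$ *input wires*, each of which enters one gate and leaves none, and one *output wire*, which leaves one gate and enters none. At most two wires enter each gate. The gate applies some boolean function to their values and writes the result on every wire that leaves it. A circuit in the customary form fits this description once its input nodes are viewed as identity gates, each fed by an input wire, and an output wire is attached to its output node.

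We list the gates in topological order. We name the wires by distinct integers, using $0$ for the output wire and $1,\dots,k$ for the input wires. The circuit has *size at most* $m$ if it has at most $m$ gates and all names lie in $\{0,\dots,m\}$.

We use three standard facts.

- **(F1)** If $F:\{0,1\}^*\to\{0,1\}$ is computable in polynomial time, then its restriction to $\{0,1\}^N$ is computed by a circuit of size polynomial in $N$ [Sav72].
- **(F2)** Feasibility of a system of rational linear equations and weak inequalities is decidable in polynomial time [Kar84].
- **(F3)** Deciding whether a given circuit accepts a given input is log space complete for P [Lad75].

Fact (F2) serves only to show that membership in a convex hull can be tested in polynomial time. Fact (F3) is not needed for the main theorem.

## 3. Convex Hulls Simulate Circuits

We think of a gate as consuming the values on the wires that enter it and producing the values on the wires that leave it. In a correct computation, each intermediate value is produced once and consumed once. The net effect is to consume the input and produce the output.

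Let $C$ be a circuit of size at most $m$ with $k$ inputs. We work in $\mathbf Q^{2m+2}$, with a coordinate $(u,b)$ and a unit vector $e_{u,b}$ for each $u\in\{0,\dots,m\}$ and $b\in\{0,1\}$.

A *row* of a gate $G$ assigns a bit $a_u$ to each wire $u$ at $G$. The entering wires receive arbitrary bits, and the leaving wires receive the result of $G$ on those bits. Each gate has at most four rows. To the row $a$ we associate the point

$$
p(G,a)=\sum_{u\text{ leaves }G}e_{u,a_u}\;-\sum_{u\text{ enters }G}e_{u,a_u}. \tag{1}
$$

Let $V_m(C)$ consist of the origin and all the points (1). To an input $x\in\{0,1\}^k$ we associate the point

$$
z_m(x)=\frac1m\Bigl(e_{0,1}-\sum_{i=1}^k e_{i,x_i}\Bigr). \tag{2}
$$

Note that $V_m(C)$ does not depend on $x$, and $z_m(x)$ does not depend on $C$.

**Theorem 1.** *The circuit $C$ accepts $x$ if and only if $z_m(x)\in\operatorname{conv}V_m(C)$.*

*Proof.* Write $z=z_m(x)$, and let $v_u$ be the value of wire $u$ when $C$ is run on $x$.

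Suppose that $C$ accepts $x$. For each gate take the row given by $v$, and add up the corresponding points. A wire $u$ that joins two gates contributes $e_{u,v_u}$ once with each sign. Only the output and input wires survive, so the sum is $mz$. Give each of these at most $m$ points the weight $1/m$, and give the remaining weight to the origin. This expresses $z$ as a convex combination of $V_m(C)$.

Suppose that $C$ rejects $x$, and assume for contradiction that $z$ is a convex combination of $V_m(C)$. Call a point *used* if its weight is positive, and call a coordinate $(u,b)$ *wrong* if $u$ is a wire and $b\ne v_u$. By (2), $z$ is nonnegative in every wrong coordinate and positive in the wrong coordinate $(0,1)$. Hence some used point $p(G,a)$ is positive in a wrong coordinate. Choose one with $G$ as early as possible.

The result of the row $a$ differs from the actual result of $G$, so $a_u\ne v_u$ for some wire $u$ entering $G$. Thus $p(G,a)$ is negative in the wrong coordinate $(u,a_u)$. Since $z$ is nonnegative there, another used point is positive there. That point belongs to a gate which $u$ leaves, and such a gate precedes $G$. This contradicts the choice of $G$. ∎

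For example, consider $(x_1\vee x_2)\wedge x_3$, with wire $4$ joining the two gates and $m=4$. The nonzero points are

$$
e_{4,a\vee b}-e_{1,a}-e_{2,b}\quad\text{and}\quad e_{0,a\wedge b}-e_{4,a}-e_{3,b},\qquad a,b\in\{0,1\}.
$$

For the accepted input $101$ we have

$$
(e_{4,1}-e_{1,1}-e_{2,0})+(e_{0,1}-e_{4,1}-e_{3,1})=4z_4(101).
$$

For the rejected input $001$, obtaining $e_{0,1}$ forces a term $-e_{4,1}$. Canceling that term forces a term $-e_{1,1}$ or $-e_{2,1}$, which nothing can cancel.

We now obtain the main theorem.

**Theorem 2** [LW94, Theorem 5]. *$B_{\mathrm{CHULL}}$ is prediction complete for $\mathscr B_{\mathrm P}$.*

*Proof.* A point $z$ lies in $\operatorname{conv}V$ exactly when the system $\sum_{p\in V}\lambda_pp=z$, $\sum_{p\in V}\lambda_p=1$, $\lambda\ge0$ is feasible. So $B_{\mathrm{CHULL}}\in\mathscr B_{\mathrm P}$ by (F2).

Let $(R,c)\in\mathscr B_{\mathrm P}$, and let $s$ and $n$ be given. For $|w|\le n$ and $|r|\le s$, obtain $\bar w$ and $\bar r$ by padding with blanks to length $s+n$ and writing each symbol in a fixed length binary code. By (F1), a circuit of size polynomial in $s+n$ decides from $\bar w\bar r$ whether $w\in c(r)$, whenever $r\in R$. Replace the inputs $\bar r$ by constants. This gives a circuit $C_r$ that accepts $\bar w$ exactly when $w\in c(r)$. Its size is at most $m=m(s,n)$, for a fixed polynomial $m$ with positive integer coefficients. Put

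$$
f(w,s,n)=z_m(\bar w),\qquad g(r,s,n)=V_m(C_r).
$$

Condition 1 is Theorem 1. Condition 2 is immediate from (2). Condition 3 holds because $V_m(C_r)$ has at most $4m+1$ points, each with $2m+2$ entries from $\{-1,0,1\}$. ∎

The theorem is unaffected if a representation may list only actual vertices. Deleting any other points preserves the hull and shortens the list.

The construction also gives the companion result [LW94, Theorem 6], with very small numbers.

**Theorem 3.** *Given a finite set $V\subseteq\mathbf Q^d$ and a point $z\in\mathbf Q^d$, deciding whether $z\in\operatorname{conv}V$ is log space complete for P. This remains true when $V\subseteq\{-1,0,1\}^d$ and $mz\in\{-1,0,1\}^d$ for some positive integer $m\le d$.*

*Proof.* The problem is in P, as shown above. By (F3) and Theorem 1, it suffices to print $V_m(C)$ and $z_m(x)$ in logarithmic space, given $C$ and $x$.

Suppose that $C$ has $t$ gates, the first $k$ of which are its input nodes. Give the name $j$ to the first wire entering gate $j$ and the name $t+j$ to the second, when these wires exist, and take $m=2t$. Loop over the gates, their rows, and the coordinates $(u,b)$. The corresponding entry of (1) is determined by the row and the ends of wire $u$, which can be looked up in the description of $C$. The entries of (2) are read from $x$. Only a constant number of counters of logarithmic length are needed. ∎

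## 4. Conclusion

Both hardness theorems of [LW94] follow from formulas (1) and (2). The proof of Theorem 1 uses nothing about convex hulls beyond their definition, and nothing about a gate except that its arguments determine its result. The original reduction produces coordinates exponential in the size of the circuit, whereas this one shows that prediction is already complete for polytopes with vertices in $\{-1,0,1\}^d$.

The obstacle to prediction is computational. Answering a question from [LW94], Kupavskii [Kup20] showed that the VC dimension of polytopes is polynomial in the dimension and the number of vertices, and Kalmanovich and Kontorovich [KK26] have since determined its order of growth. Our construction gives no polynomial bound on the number of facets. Like the original proof, it therefore does not address polytopes represented by their bounding hyperplanes.

## References

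[ABTW19] Avis, D., Bremner, D., Tiwary, H. R., and Watanabe, O. (2019), Polynomial size linear programs for problems in P, *Discrete Appl. Math.* **265**; arXiv:1408.0807.

[Gol77] Goldschlager, L. M. (1977), The monotone and planar circuit value problems are log space complete for P, *SIGACT News* **9**, 25–29.

[JW89] Jeroslow, R. G., and Wang, J. (1989), Dynamic programming, integral polyhedra and Horn clause knowledge base, *ORSA J. Comput.* **1**, 7–19.

[KK26] Kalmanovich, D., and Kontorovich, A. (2026), The VC-dimension of vertex-bounded polytopes, arXiv:2612.18511.

[Kar84] Karmarkar, N. (1984), A new polynomial-time algorithm for linear programming, *Combinatorica* **4**, 373–395.

[Kup20] Kupavskii, A. (2020), The VC-dimension of $k$-vertex $d$-polytopes, *Combinatorica* **40**; arXiv:2004.04841.

[Lad75] Ladner, R. E. (1975), The circuit value problem is log space complete for P, *SIGACT News* **7**(1), 18–20.

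[LW94] Long, P. M., and Warmuth, M. K. (1994), Composite geometric concepts and polynomial predictability, *Inform. and Comput.* **113**, 230–252.

[MRC90] Martin, R. K., Rardin, R. L., and Campbell, B. A. (1990), Polyhedral characterization of discrete dynamic programming, *Oper. Res.* **38**, 127–138.

[PW90] Pitt, L., and Warmuth, M. K. (1990), Prediction-preserving reducibility, *J. Comput. System Sci.* **41**, 430–467.

[PrW13] Průša, D., and Werner, T. (2013), Universality of the local marginal polytope, *in* "Proceedings of the IEEE Conference on Computer Vision and Pattern Recognition," pp. 1738–1743.

[Sav72] Savage, J. E. (1972), Computational work and time on finite machines, *J. Assoc. Comput. Mach.* **19**, 660–674.

[Val82] Valiant, L. G. (1982), Reducibility by algebraic projections, *Enseign. Math.* **28**, 253–268.
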